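\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\PDA}{P_{\beta}^{\mathrm{DA}}}
\newcommand{\piDA}{\pi_{\beta}^{\mathrm{DA}}}
\newcommand{\piG}{\pi_{\beta}^{\mathrm{G}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BPPNP}{\mathsf{BPP}^{\mathsf{NP}}}

\begin{document}

\title[The Digital Annealer's stationary distribution]{A sharp complexity threshold for the Digital Annealer's stationary distribution}
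\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The first-generation Digital Annealer's Algorithm, taken without its dynamic offset, is a Markov chain whose stationary distribution need not be the Gibbs distribution. We study this distribution at a fixed rational inverse temperature $\beta$, for Ising Hamiltonians normalized by $\sum_v |J_{u,v}|\le 1$ and $|h_u|\le 1$. We show that deciding whether a given set of spins has positive magnetization with stationary probability at least $2/3$ or at most $1/3$ takes randomized polynomial time for $\beta<1$, and is $\PSPACE$-complete for every $\beta>1$. Hence, for $\beta>1$, no polynomial-time computable weights describe the stationary distribution of all such Hamiltonians, even within total variation distance $1/4$, unless $\PSPACE=\BPPNP$.
\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of simulated annealing rests on the fact that the equilibrium of the Metropolis dynamics is known in advance. Sampling from it may be hard, but the weight $e^{-\beta H(\sg)}$ of a configuration is easy to evaluate. The first-generation Digital Annealer's Algorithm \cite{Aramon}, or DA, modifies that dynamics by applying the Metropolis test to all spins at once and flipping one of those that pass. It is natural to ask what replaces the Gibbs weight.

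Rosenthal et al.\ \cite{Rosenthal} observed that a closely related uniform selection rule changes the equilibrium and can create a drift along a sawtooth landscape. For the DA itself, Fukushima-Kimura, Kawamoto, Noda and Sakai \cite{FKNS} showed that the stationary distribution is the Gibbs distribution when there are no interactions, and differs from it for every nontrivial zero-field ferromagnet. They raised the problem of characterizing it completely. Recently, Fukushima-Kimura and Sakai \cite{FS} expressed it as a deformed Gibbs distribution by means of spanning trees of the configuration space, found its zero-temperature limit, and gave a criterion for reversibility. Since those trees are exponentially large, one may still hope for a more economical description, at least an approximate one.

For Gibbs distributions, the limits of efficient computation are well studied. Sampling is easy under Dobrushin's condition $\beta\max_u\sum_v|J_{u,v}|<1$. Galanis, Kalavasis and Kandiros \cite{GKK}, building on the gadget method of Sly \cite{Sly}, used weakly coupled Curie--Weiss models to prove $\mathsf{NP}$-hardness just beyond the corresponding spectral condition. On the other hand, Stockmeyer's theorem \cite{Stockmeyer} shows that, at any temperature, Gibbs probabilities can be estimated in randomized polynomial time with an $\mathsf{NP}$ oracle. The same holds for every distribution with efficiently computable weights. Questions about Markov chains given by arbitrary circuits can be $\PSPACE$-complete \cite{BBM}, but there the update rule is part of the input.

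In this paper, we show that the equilibrium of the DA passes from polynomial time to $\PSPACE$-completeness exactly at Dobrushin's threshold. Beyond the threshold, therefore, the results of \cite{FKNS,FS} cannot be improved to a general tractable formula unless $\PSPACE=\BPPNP$. This happens at a fixed temperature and with bounded local fields, where the transition probabilities of the DA on $N$ spins are within a factor $1+O(1/N)$ of those of an explicitly solvable reversible chain.

We borrow the use of Curie--Weiss blocks as bits from \cite{GKK}, and the idea of a computation that advances by a slightly biased random walk from Bennett \cite{Bennett}. The main step is to show that the DA gives blocks with different internal couplings slightly different effective temperatures. The difference drives the computation, in the manner of Feynman's ratchet \cite{Feynman}.

\section{The Digital Annealer's Algorithm}

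Let $V$ be a set of $N$ vertices. We consider Hamiltonians on $\Omega=\{-1,+1\}^V$ of the form
\begin{equation}\label{eq:H}
H(\sg)=-\frac12\sum_{u,v\in V}J_{u,v}\sigma_u\sigma_v-\sum_{u\in V}h_u\sigma_u,
\end{equation}
where $J$ is symmetric with zero diagonal. We call $H$ \emph{normalized} if $\sum_v|J_{u,v}|\le1$ and $|h_u|\le1$ for all $u$. Let $\piG\propto e^{-\beta H}$ be the Gibbs distribution, let $\sg^v$ be $\sg$ with the spin at $v$ reversed, and put
\[
p_v(\sg)=e^{-\beta[H(\sg^v)-H(\sg)]^+},\qquad \Lambda(\sg)=\sum_{v\in V}p_v(\sg).
\]

In one step of the DA, each vertex $v$ independently becomes eligible with probability $p_v$, and a uniformly chosen eligible spin is flipped, if there is one. As in \cite{FKNS,FS}, there is no dynamic offset. The identity $1/(1+j)=\int_0^1(1-t)^j\,dt$ gives
\begin{equation}\label{eq:DA}
\PDA(\sg,\sg^v)=p_vR_v,\qquad R_v=\int_0^1\prod_{u\ne v}(1-tp_u)\,dt .
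\end{equation}
The chain is irreducible, so it has a unique stationary distribution $\piDA$.

If $H$ is normalized, then $p_v\ge e^{-4\beta}$ and $\Lambda\ge e^{-4\beta}N$. Jensen's inequality gives $R_v\ge1/(\Lambda+1)$, and $1-s\le e^{-s}$ gives $R_v\le1/(\Lambda-1)$ when $\Lambda>1$. Thus, for fixed $\beta$,
\begin{equation}\label{eq:close}
\PDA(\sg,\sg^v)=\frac{p_v(\sg)}{\Lambda(\sg)}\bigl(1+\varepsilon_v(\sg)\bigr),\qquad \varepsilon_v(\sg)=O(1/N).
\end{equation}
Without $\varepsilon_v$, this is the rejection-free Metropolis chain \cite{Rosenthal}, which is reversible with respect to $\Lambda e^{-\beta H}$.

\begin{definition}
An instance of \textsc{DA-Majority}$(\beta)$ consists of a normalized Hamiltonian with rational coefficients and a set $S\subseteq V$. It is promised that
\begin{equation}\label{eq:event}
\piDA\Bigl(\sum_{v\in S}\sigma_v>0\Bigr)
\end{equation}
is at least $2/3$ or at most $1/3$, and the task is to decide which.
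\end{definition}

Our main result is the following theorem, which is proved in Section \ref{sec:proof}.

\begin{theorem}\label{main}
Fix a rational number $\beta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta<1$, then \textup{\textsc{DA-Majority}}$(\beta)$ can be solved in randomized polynomial time.
\item If $\beta>1$, then it is $\PSPACE$-complete under polynomial-time many-one reductions. This remains true if $2/3$ and $1/3$ are replaced by $1-\epsilon$ and $\epsilon$, for any fixed $\epsilon\in(0,1/3)$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
Fix a rational number $\beta>1$. Suppose that there are positive rational weights $W(H,\sg)$, computable in polynomial time, such that the distribution proportional to $W(H,\cdot)$ is within total variation distance $1/4$ of $\piDA$ for every normalized rational $H$. Then $\PSPACE=\BPPNP$, and in particular the polynomial hierarchy collapses.
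\end{cor}

\section{Stationary distributions at high temperature}

We begin with the easier side of the threshold, which follows from a standard perturbation argument.

\begin{prop}\label{high}
If $\beta<1$ and $H$ is normalized, then $\|\piDA-\piG\|_{\mathrm{TV}}\le C_\beta N^{-1/2}$.
\end{prop}

\begin{proof}
Flipping $\sigma_u$ changes the Gibbs conditional probabilities at $v$ by at most $\beta|J_{u,v}|$. The heat-bath dynamics therefore contracts the expected Hamming distance by the factor $1-(1-\beta)/N$. It mixes in $O(N\log N)$ steps and has spectral gap at least $(1-\beta)/N$ \cite[Chapters 13 and 14]{LP}. Its flip probability at a selected vertex $v$ is at most $p_v$. Writing $\nabla_vf(\sg)=f(\sg^v)-f(\sg)$, we obtain
\begin{equation}\label{eq:poincare}
(1-\beta)\operatorname{Var}_{\piG}(f)\le\cE(f):=\frac12\sum_v\piG\bigl[p_v(\nabla_vf)^2\bigr].
\end{equation}

Let $f$ be proportional to $\piDA/(\Lambda\piG)$, with $\piG[f]=1$. Stationarity and \eqref{eq:close} give $\sum_v\piG[fp_v(1+\varepsilon_v)\nabla_vf]=0$. Detailed balance for the rates $p_v$ and the Cauchy--Schwarz inequality then give
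\[
\cE(f)=\sum_v\piG[fp_v\varepsilon_v\nabla_vf]\le\frac CN\sqrt{N\piG[f^2]\,\cE(f)} .
\]
By \eqref{eq:poincare}, $\operatorname{Var}(f)=O(1/N)$ for large $N$. Since $|\nabla_v\Lambda|\le1+4\beta$, the same inequality gives $\operatorname{Var}(\Lambda)=O(N)$. Thus both $f$ and $\Lambda/\piG[\Lambda]$ are within $O(N^{-1/2})$ of $1$ in $L^2(\piG)$. Their product is proportional to $\piDA/\piG$, and the claim follows.
\end{proof}

\section{Construction of the Hamiltonian}\label{sec:construction}

Fix $\beta>1$, a language in $\PSPACE$, and an input. Encode the configurations of a machine deciding the language by $\ell$ bits, with $\ell$ polynomial in the input length. The machine halts in fewer than $2^\ell$ steps, and its configuration then stays fixed. By padding, we may take $\ell$ larger than any required constant. Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\beta$, and $o(1)$ refers to $\ell\to\infty$, uniformly in the states concerned. A factor $m^{O(1)}$ lies between $m^{-C}$ and $m^C$.

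First, we define a map $F$ on strings $\omega=(\omega_0,t,\gamma,d)$ of $s=3\ell+1$ bits. These consist of an answer bit, a counter, a machine configuration and a timer. If $t\ne0$, then $F$ advances $\gamma$ by one step, leaving malformed strings unchanged. If $t=0$, it records in $\omega_0$ whether $\gamma$ is accepting, and resets $\gamma$ to the initial configuration. In both cases it increments $t$ modulo $2^\ell$. It sets $d$ to $2^\ell-1$ if $\omega_0$ has changed, and to $\max\{d-1,0\}$ otherwise.

After two resets, $\omega_0$ is correct forever. Every periodic point therefore has the correct answer and $d=0$. Since a wrong answer must change at some point,
\begin{equation}\label{eq:timer}
\text{if $\omega_0$ is wrong, then $F^j(\omega)$ is not periodic for any $j<2^\ell$.}
\end{equation}

Next, take a polynomial-size circuit for $F$ with gates of fan-in two, and let $D$ be $s$ plus the number of gates. Consider a sequence of \emph{registers} with values in $\{0,1\}^2$, divided into layers of length $D$. A layer consists of $s$ state registers followed by one register for each gate, in topological order. Its first register corresponds to $\omega_0$ and is called an \emph{output register}.

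The \emph{signal} of a state register is its first bit, and that of a gate register is the gate applied to its two bits. Each register has two \emph{sources}. For a gate register, these are the registers of the same layer that feed the gate. For the $i$th state register, both are the register of the previous layer that carries the $i$th output of the circuit. If each register holds the pair of signals of its sources, then successive layers compute iterates of $F$. A source precedes its register by fewer than $k:=2D$ places.

We wrap this pattern around a ring of $L=6k^2$ registers, numbered so that register $1$ is an output register. For each register $j$ and each $\zeta\in\{0,1\}^2$, introduce a bit $q_{j,\zeta}$, meaning that $j$ holds $\zeta$. There are $K=4L$ bits, and we call $a=2q-1\in\{-1,+1\}^K$ a \emph{logical state}. Logical states are \emph{neighbors} if they differ in one coordinate.

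Two bits equal to $1$ form a \emph{conflict} in either of two cases: they belong to the same register, or one belongs to a source of the other's register and its signal disagrees with the corresponding entry of the other's value. Put $\lambda_j=\sum_\zeta q_{j,\zeta}$ and $\lambda=\sum_j\lambda_j$, and define the quadratic function
\begin{equation}\label{eq:Pi}
\Pi=\frac12\sum_j(\lambda_j-\lambda_{j+1})^2-1+(\lambda-k)(\lambda-k-1)+K\cdot\#\{\text{conflicts}\}.
\end{equation}
The first term is a positive integer unless all $\lambda_j$ are equal, in which case $(\lambda-k)(\lambda-k-1)\ge2$. So $\Pi$ is a nonnegative integer. It vanishes exactly when there are no conflicts and the occupied registers form a single arc of length $k$ or $k+1$. We call such states \emph{valid}.

A valid state $a$ has a valid \emph{successor} $a^+$. If the arc has length $k+1$, we empty its first register. If it has length $k$, we fill the next register with the unique value that causes no conflict. A valid state is \emph{wrong} if the signal of some occupied output register is the wrong answer.

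\begin{prop}\label{logic}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item The pairs of valid neighbors are exactly the pairs $\{a,a^+\}$.
\item From every invalid state there is a path of at most $K$ steps along which $\Pi$ is constant, except at the last step, where it decreases.
\item If $a$ is wrong, then neither $a$ nor any of its first $2^\ell$ successors is periodic under the successor map.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Of two valid neighbors, one is obtained from the other by emptying the first or the last register of the arc. The shorter state is the successor in the first case, and the longer state is the successor in the second.

(b) If there is a conflict, switch off one of its bits. The last term of \eqref{eq:Pi} drops by at least $K$, while the others increase by at most $2k+7<K$. Suppose now that there is no conflict. If $\lambda>k+1$, emptying any occupied register lowers $\Pi$. If $\lambda=0$, filling any register does.

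If $1\le\lambda\le k+1$, some arc is followed by at least $2k+2$ empty registers, because $L\ge(k+1)(2k+3)$. This arc can be extended forward $k$ times without meeting another arc or creating a conflict, since a new register is constrained only by its own sources. If $\lambda<k$, one extension lowers $\Pi$. Otherwise there is a second arc. We then alternate between extending the first arc, when $\lambda=k$, and shortening the second, when $\lambda=k+1$. The value of $\Pi$ stays constant until the second arc disappears, which takes at most $2k$ steps.

(c) Unroll the ring and iterate the successor map. This assigns a value to every register from the wrong output register onward. Each gate register in its layer, and each register in a later layer, is at some time occupied together with its sources. These layers therefore carry $\omega,F(\omega),F^2(\omega),\dots$, with $\omega_0$ wrong. Suppose that the $j$th successor is periodic for some $0\le j\le2^\ell$. Then the register values are periodic from the beginning of its arc, with a period divisible by $L$ and hence by $D$. That beginning has advanced by at most $2^{\ell-1}$ places, contradicting \eqref{eq:timer}.
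\end{proof}

Define the logical energy by
\begin{equation}\label{eq:U}
U=K^2\Pi+\lambda_1\lambda_2,
\end{equation}
written as a multilinear polynomial of degree two in $a$. The absolute values of its coefficients sum to $O(K^4)$. We set
\[
M=K^5,\qquad m=M^{100}.
\]

Finally, we replace each logical coordinate by a block of spins. For $\vartheta>1$, let
\[
f_\vartheta(x)=\int_0^x(\operatorname{artanh}t-\vartheta t)\,dt,\qquad -1\le x\le1,
\]
be the Curie--Weiss free energy. Its minima are $\pm\xi(\vartheta)$, where $\xi(\vartheta)$ is the positive solution of $\xi=\tanh(\vartheta\xi)$, and its barrier is $\Delta(\vartheta)=-f_\vartheta(\xi(\vartheta))$. Fix rational numbers $1<\theta<\theta'<\beta$.

Block $i$ has size $m_i=m$ and coupling $\theta_i=\theta$, except for the four blocks of register $2$. These have $\theta_i=\theta'$ and an even size $m_i=m'$ such that $m'\Delta(\theta')=m\Delta(\theta)+O(1)$. Let $\xi_i$ be a rational number within $1/m$ of $\xi(\theta_i)$, the same for blocks of the same kind. Let $x_i\in[-1,1]$ be the average spin in block $i$, and define
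\begin{equation}\label{eq:phys}
\beta H=H_0(x)+\Ut(x),\qquad H_0(x)=-\frac12\sum_i\theta_im_ix_i^2,\qquad \Ut(x)=U\Bigl(\frac{x_1}{\xi_1},\dots,\frac{x_K}{\xi_K}\Bigr).
\end{equation}
To the $n=\sum_im_i$ block spins we add $m^4$ spins on which $H$ does not depend. On $[-1,1]^K$,
\begin{equation}\label{eq:deriv}
|\Ut|+\sum_i|\partial_i\Ut|+\sum_{i,j}|\partial_i\partial_j\Ut|=O(M).
\end{equation}
Up to an additive constant, $H$ has the form \eqref{eq:H}, with $\beta\sum_v|J_{u,v}|\le\theta'+O(M/m)$ and $h_u=O(M/m)$. It is therefore normalized, and it can be written down in polynomial time.

\section{Transitions between metastable states}\label{sec:meta}

In this section, we reduce the DA for \eqref{eq:phys} to a chain on logical states. Put $\eta=1/(m^4+2)$, and let $\Lambda_0$ be the sum of $p_u$ over the block spins. The additional spins contribute the factor $(1-t)^{m^4}$ to the integrand in \eqref{eq:DA}. For a block spin $v$, the remaining factor is $1-t(\Lambda_0-p_v)+O(t^2n^2)$. Integration gives
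\[
(m^4+1)R_v=\exp\bigl(-\eta\Lambda_0+\eta p_v+O(n^2\eta^2)\bigr).
\]

By symmetry, $x=(x_1,\dots,x_K)$ is itself a Markov chain. Multiply the off-diagonal entries in row $x$ of its transition matrix by $(m^4+1)e^{\eta\Lambda_0(x)}/(2n)$, and adjust the diagonal. The resulting chain $P$ selects a block spin $v$ uniformly and flips it with probability
\begin{equation}\label{eq:P}
\tfrac12\,p_v\exp\bigl(\eta p_v+O(n^2\eta^2)\bigr).
\end{equation}
This time change multiplies the stationary weights by $e^{-\eta\Lambda_0}=1+o(1)$. So it suffices to study the stationary distribution $\pi$ of $P$.

Let $Q$ be the chain obtained by setting $\Ut=0$ and $\eta=0$. Given the sequence of selected blocks, its coordinates are independent lazy Metropolis chains for Curie--Weiss models. Its stationary distribution is a product $\nu=\bigotimes_i\nu_i$, and
\begin{equation}\label{eq:PQ}
P(x,y)=\bigl(1+O(M/m)\bigr)Q(x,y)\qquad\text{for all }x,y,
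\end{equation}
including $x=y$. Stirling's formula gives $\nu_i(x_i)=m^{O(1)}\exp(-m_i[f_{\theta_i}(x_i)+\Delta(\theta_i)])$, and the expression in square brackets is comparable to $(|x_i|-\xi(\theta_i))^2$. With $\kappa=e^{-m\Delta(\theta)}$ and $\rho=m^{-1/4}$, we get
\begin{equation}\label{eq:nu}
\nu_i(0)=\kappa\,m^{O(1)},\qquad \nu_i\bigl(\bigl||x_i|-\xi_i\bigr|>\rho\bigr)\le e^{-c\sqrt m}.
\end{equation}

The heat-bath counterpart of the next statement is due to Levin, Luczak and Peres \cite{LLP}.

\begin{prop}\label{block}
For the lazy Metropolis chain on a single block, the process $|x_i|$ has mixing time $O(m\log m)$.
\end{prop}

\begin{proof}
Write $f=f_{\theta_i}$ and $\xi=\xi(\theta_i)$, and let $\bar\nu$ be the law of $|x_i|$ under $\nu_i$. For grid points $0\le x<1$,
\[
\nu_i(x+2/m_i)/\nu_i(x)=\exp\bigl(-2f'(x)+O(1/m)\bigr).
\]
The function $f'$ is convex on $[0,1)$, with simple zeros at $0$ and $\xi$. Put $d(x)=\min\{x,|x-\xi|\}$. Multiplying the ratios, we find that
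\[
\bar\nu(y)/\bar\nu(x)\le C\exp\bigl(-cm\bigl[|x-y|\,d(x)+(x-y)^2\bigr]\bigr)
\]
whenever $0\le y\le x\le\xi$ or $\xi\le x\le y$. Moreover, for a large constant $C_0$, the set $I$ of grid points within $C_0m^{-1/2}$ of $\xi$ has $\bar\nu(I)>3/4$, and each of its points has mass at least $cm^{-1/2}$.

In a birth-and-death chain, the expected time to reach the next point above $x$ is $\bar\nu([0,x])/\bar\nu(x)$ divided by the probability of an upward step. A similar formula holds downward. We use these formulas upward for $x\le\max I$ and downward for $x\ge\min I$. The step probabilities there are bounded below, so each expected time is at most $C/(m^{-1/2}+d(x))$. Summing over $x$, the chain visits both ends of $I$ in expected time $O(m\log m)$ from any start. By then it has hit every set of mass at least $1/4$.

By \cite[Theorem 1.1]{PS}, the mixing time of a lazy reversible chain is at most a universal constant times the largest expected hitting time of such a set.
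\end{proof}

For a logical state $a$, put $x^a=(a_i\xi_i)_i$, and define its \emph{core} and \emph{box} by
\[
C_a=\{x:\|x-x^a\|_\infty\le m^{-1/3}\},\qquad B_a=\{x:\|x-x^a\|_\infty\le\rho\}.
\]
If $a$ and $b$ are neighbors differing at $i$, their \emph{tube} is
\[
\cT=\{x:|x_j-x^a_j|\le\rho\text{ for all }j\ne i\}.
\]
It contains $B_a\cup B_b$ and meets no other box. We write $P_A$ for the restriction of the matrix $P$ to a set $A$, and we put $T=2nM\le M^2m$.

We next introduce a measure for which $P$ is almost reversible. Let $\varphi(\delta)=\operatorname{sgn}(\delta)(1-e^{-|\delta|})$. Since $\varphi$ is odd and $H_0$ is a sum of functions of one coordinate, there is a function $\Phi$ with $|\Phi|\le n$ such that $\Phi(y)-\Phi(x)=\varphi(H_0(y)-H_0(x))$ for every single flip $x\to y$. Define
\[
w=\nu\,e^{-\Ut-\eta\Phi},\qquad w_a=w(C_a),\qquad \mu_a=w(\,\cdot\cap C_a)/w_a .
\]
By \eqref{eq:deriv}, the exponent varies by $o(1)$ on a box. Hence
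\begin{equation}\label{eq:wa}
w_a=(1+o(1))\,2^{-K}e^{-U(a)},\qquad \mu_a=(1+o(1))\,\nu(\,\cdot\mid C_a).
\end{equation}

Consider a flip $x\to y$ in block $j$, and let $\delta_0$ and $\delta_1$ be the increments of $H_0$ and $\Ut$. Then $|\delta_0|=\theta_j|x_j+y_j|$ and $\delta_1=(y_j-x_j)\partial_j\Ut(x)$. The Metropolis probability of the flip minus that of its reverse is $-\varphi(\delta_0+\delta_1)$. Put $G_j(z)=\int_0^ze^{-2\theta_j|t|}\,dt$. Since $\varphi'(\delta)=e^{-|\delta|}$ is Lipschitz, \eqref{eq:P} gives
\begin{align}
\log\frac{w(x)P(x,y)}{w(y)P(y,x)}
&=-\eta\bigl[\varphi(\delta_0+\delta_1)-\varphi(\delta_0)\bigr]+O(n^2\eta^2)\nonumber\\
&=-\eta\bigl[(G_j(y_j)-G_j(x_j))\,\partial_j\Ut(x)+O(M^2/m^2)\bigr].\label{eq:local}
\end{align}
In particular, this logarithm is $O(\eta)$. Reversing paths, we obtain, for every set $A$ and every $t\le m^2$,
\begin{equation}\label{eq:reverse}
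w(x)P_A^t(x,y)=(1+o(1))\,w(y)P_A^t(y,x),\qquad wP^t\le2w .
\end{equation}

\begin{prop}\label{short}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For every $x$, we have $P^T(x,\bigcup_aC_a)=1-o(1)$.
\item For $x,y\in C_a$, we have $P_{B_a}^T(x,y)\ge(1-o(1))\mu_a(y)$.
\item Let $a,b$ be neighbors differing at $i$, with tube $\cT$. If $z_i=0$ and $|z_j-x_j^a|\le m^{-1/3}$ for all $j\ne i$, then both $P_\cT^{T/2}(z,C_a)$ and $P_\cT^{T/2}(z,C_b)$ equal $1/2+o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:PQ}, the relative entropy between the laws of $T$ steps of $P$ and of $Q$ from the same start is $O(TM^2/m^2)=o(1)$. By Pinsker's inequality, we may compute probabilities under $Q$, with an additive error $o(1)$.

With probability $1-o(1)$, every block $i$ is selected at least $m_iM/2$ times in $T/2$ steps. By Proposition \ref{block}, the law of $(|x_i|)_i$ at time $T/2$ or $T$ is then within $K2^{-cM/\log m}=o(1)$ of its law under $\nu$. This proves (a).

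A point within $m^{-1/3}$ of $\pm\xi_j$ has $\nu_j$-mass at least $e^{-Cm^{1/3}}$. By stationarity of $\nu_j$ and \eqref{eq:nu}, a coordinate started there leaves the $\rho$-neighborhood of that center within $T$ steps with probability at most $Te^{Cm^{1/3}-c\sqrt m}$. Together with the symmetry $x_i\mapsto-x_i$, this proves (c). It also shows that $\|P_{B_a}^{T/2}(x,\cdot)-\mu_a\|_1=o(1)$ for $x\in C_a$.

For $x,y\in C_a$, the function $\chi(z)=\min\{P_{B_a}^{T/2}(x,z),P_{B_a}^{T/2}(y,z)\}$ therefore has sum $1-o(1)$ over $C_a$. By \eqref{eq:reverse} and the Cauchy--Schwarz inequality,
\[
P_{B_a}^T(x,y)\ge(1-o(1))\,\mu_a(y)\sum_{z\in C_a}\frac{\chi(z)^2}{\mu_a(z)}\ge(1-o(1))\,\mu_a(y).\qedhere
\]
\end{proof}

We can now describe the logical chain. Put $\alpha(a)=\pi(C_a)$, so that $\sum_a\alpha(a)=1-o(1)$ by Proposition \ref{short}(a), and let
\begin{equation}\label{eq:tau}
\tau_i=\frac{G_i(\xi_i)}{\xi_i}=\int_0^1e^{-2\theta_i\xi_it}\,dt .
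\end{equation}
Part (b) below says that coordinate $i$ feels the energy $U$ multiplied by $1+\eta\tau_i$.

\begin{prop}\label{reduced}
There are a stochastic matrix $r$ on logical states with $\alpha r=\alpha$, and a matrix $g$ supported on pairs of neighbors with $0\le g\le r$, that have the following properties. In \textup{(a)} and \textup{(b)}, $a$ and $b$ are neighbors differing at $i$.
\begin{enumerate}[label=(\alph*)]
\item $g(a,b)=\kappa\,m^{O(1)}e^{-[U(b)-U(a)]/2}$.
\item $w_a\,g(a,b)=w_b\,g(b,a)\exp\bigl(-\eta\tau_i[U(b)-U(a)]+O(\eta m^{-1/5})\bigr)$.
\item $\sum_{b\ne a}[r(a,b)-g(a,b)]\le\kappa e^{-M}$ for every $a$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the splitting technique of Nummelin \cite{Nummelin}. Let $\cS(x,y)=\mu_a(y)/3$ if $x$ and $y$ lie in the same core $C_a$, and let $\cS(x,y)=0$ otherwise. By Proposition \ref{short}(b), $\cS\le\frac12P_{B_a}^T$ on $C_a\times C_a$. Put $\cR=P^T-\cS$, and put $\cR_\cT=P_\cT^T-\cS$ on a tube $\cT$.

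These matrices have a pathwise meaning. Divide a trajectory of $P$ into segments of length $T$. If a segment goes from $x\in C_a$ to $y\in C_a$ inside $B_a$, kill the trajectory with probability $\cS(x,y)/P^T_{B_a}(x,y)$. Then $\cR$ counts the surviving segments, and $\cR_\cT$ counts those that also stay in $\cT$.

The row sums of $\cR$ are $2/3$ on the cores and $1$ elsewhere. By Proposition \ref{short}(a), those of $\cR^2$ are at most $3/4$. Define
\[
r(a,b)=\frac13\sum_{l\ge0}\mu_a\cR^l(C_b),\qquad g(a,b)=\frac13\sum_{l=1}^{M^2}\mu_a\cR_\cT^l(C_b),
\]
where the second formula applies to neighbors with tube $\cT$. The row sums of $r$ telescope to $1$. The identity $\pi=\pi\cS+\pi\cR$ gives $\pi=\pi\cS\sum_l\cR^l$, and evaluating this on the cores gives $\alpha=\alpha r$.

(a) Let $\Sigma=\{z\in\cT:z_i=0\}$, and let $\Sigma'\subseteq\Sigma$ consist of the points in Proposition \ref{short}(c). As $\Ut$ is affine in $x_i$, both sets have $w$-mass
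\[
(1+o(1))\,2^{1-K}\nu_i(0)\,e^{-[U(a)+U(b)]/2}.
\]
Every path counted by $g(a,b)$ visits $\Sigma$, because $m_i$ is even. So \eqref{eq:reverse} gives $w_ag(a,b)\le2M^4T\,w(\Sigma)$. For the lower bound, keep only $l=1$ and the paths that are in $\Sigma'$ at time $T/2$. Reversing their first halves gives
\[
w_a\,g(a,b)\ge\frac{1-o(1)}3\sum_{z\in\Sigma'}w(z)P_\cT^{T/2}(z,C_a)P_\cT^{T/2}(z,C_b)\ge c\,w(\Sigma').
\]
Now apply \eqref{eq:nu} and \eqref{eq:wa}.

(b) On $\cT$, define
\[
\Psi(x)=G_i(x_i)\,\partial_i\Ut(x^a)+\sum_{j\ne i}\bigl(G_j(x_j)-G_j(x_j^a)\bigr)\partial_j\Ut(x).
\]
For every $j$, the derivative $\partial_j\Ut$ does not depend on $x_j$. By \eqref{eq:deriv}, a flip $x\to y$ inside $\cT$ in any block $j$, including $j=i$, therefore satisfies
\[
\Psi(y)-\Psi(x)=(G_j(y_j)-G_j(x_j))\,\partial_j\Ut(x)+O(M\rho/m).
\]
Summing \eqref{eq:local} along each path of length $T$ in $\cT$, we obtain
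\begin{equation}\label{eq:tube}
w(x)P_\cT^T(x,y)=w(y)P_\cT^T(y,x)\exp\bigl(-\eta[\Psi(y)-\Psi(x)]+O(\eta M^3\rho)\bigr).
\end{equation}

The same relation holds for $\cR_\cT$. This needs checking only when $x$ and $y$ lie in one core. In that case $\Psi(y)-\Psi(x)=O(M\rho)$, so the ratio of $w(x)P_\cT^T(x,y)$ to $w(y)P_\cT^T(y,x)$ is $1+O(\eta M^3\rho)$. We subtract from both the same number $w(x)\cS(x,y)=w(y)\cS(y,x)$, which is at most half of each. This at most doubles the relative error.

Multiply over at most $M^2$ segments. The total error in the exponent is $O(\eta M^5\rho)=O(\eta m^{-1/5})$. Statement (b) follows, because for $x\in C_a$ and $y\in C_b$,
\[
\Psi(y)-\Psi(x)=-2a_iG_i(\xi_i)\,\partial_i\Ut(x^a)+O(M\rho)=\tau_i[U(b)-U(a)]+O(M\rho).
\]

(c) The sum counts surviving paths of $l$ segments from $\mu_a$ to another core that are not counted by $g$.

Suppose first that $l\le M^2$. Such a path either ends at a state that is not a neighbor of $a$, or leaves the relevant tube. In both cases there are $i\ne j$ such that $x_i=0$ at some time and $||x_j|-\xi_j|>\rho$ at some time. Under $Q$ started from $\nu$, the coordinates are independent and stationary given the selected blocks. By \eqref{eq:nu} and a union bound, this event has probability at most $\kappa m^Ce^{-c\sqrt m}$. Starting from $\mu_a$ costs a factor of at most $2^{K+1}$. By \eqref{eq:PQ}, passing to $P$ costs a factor of at most $\exp(CM^3T/m)\le\exp(Cm^{1/20})$. These paths contribute at most $\kappa e^{-c\sqrt m}$ in total, with a smaller constant $c$.

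Suppose now that $l>M^2$. The subtraction argument in (b), applied to \eqref{eq:reverse}, gives $w(x)\cR(x,y)=(1+o(1))w(y)\cR(y,x)$. The row sums of $\cR^j$ are at most $(3/4)^{\lfloor j/2\rfloor}$. Hence
\[
\mu_a\cR^j\le2\,(9/10)^j\,w/w_a\qquad\text{for all }j\ge0 .
\]
Some segment of the path visits $Z=\{x:x_i=0\text{ for some }i\}$. Use the last inequality before that segment, \eqref{eq:reverse} during it, and the bound on row sums after it. The total contribution is at most
\[
C\,T\,\frac{w(Z)}{w_a}\sum_{l>M^2}l\,(9/10)^l\le\kappa\,e^{CM-cM^2},
\]
by \eqref{eq:deriv}, \eqref{eq:nu} and \eqref{eq:wa}. Adding the two contributions proves (c).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We first show that the logical chain concentrates on the correct answer.

\begin{prop}\label{correct}
The total $\alpha$-mass of the invalid states and the wrong states is $o(1)$.
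\end{prop}

\begin{proof}
Call two neighbors \emph{level} if they have the same value of $\Pi$. By Proposition \ref{reduced}(a), there is a number $\Gamma=m^C$ such that, for neighbors $a$ and $b$,
\[
g(a,b)/\kappa\quad
\begin{cases}
\in[\Gamma^{-1},\Gamma]&\text{if }\Pi(b)=\Pi(a),\\
\ge\Gamma^{-1}&\text{if }\Pi(b)<\Pi(a),\\
\le\Gamma e^{-K^2/2}&\text{if }\Pi(b)>\Pi(a).
\end{cases}
\]
For $a\ne b$, split the flux $\alpha(a)r(a,b)/\kappa$ into two parts. The \emph{regular} part is $\alpha(a)g(a,b)/\kappa$ for level neighbors, and zero for other pairs. The remainder is \emph{exceptional}.

The exceptional flux along which $\Pi$ does not decrease totals at most $K\Gamma e^{-K^2/2}+e^{-M}$. The mean change of $\Pi$ in stationarity is zero, and $\Pi$ takes integer values in $[0,M]$. So the flux along which $\Pi$ decreases is at most $M$ times as large. The whole exceptional flux is therefore at most
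\[
\epsilon_0:=e^{-K^2/3}.
\]

If $a$ has a neighbor with smaller $\Pi$, it follows that $\alpha(a)\le\Gamma\epsilon_0$. If $a$ and $b$ are level neighbors, equating the fluxes into and out of $b$ gives $\alpha(a)/\Gamma\le K\Gamma\alpha(b)+\epsilon_0$. Apply these inequalities along the paths in Proposition \ref{logic}(b). The invalid states have total mass at most
\[
2^K(2K\Gamma^2)^{K+1}\epsilon_0=\exp\bigl(O(K\log K)-K^2/3\bigr)=o(1).
\]

Next, let $a$ be valid and not periodic. Let $A$ be the set of valid states whose orbit under the successor map contains $a$, including $a$ itself. Then $a^+\notin A$. By Proposition \ref{logic}(a), the only pair of level neighbors joining $A$ to its complement is $\{a,a^+\}$. Balancing the flux across this cut gives
\[
\alpha(a)g(a,a^+)\le\alpha(a^+)g(a^+,a)+\kappa\epsilon_0 .
\]
Put $\psi(a)=\alpha(a)/(2^Kw_a)$. On valid states $U\in\{0,1\}$, so $2^Kw_a\in[1/3,2]$. If $a$ and $a^+$ differ at $i$, Proposition \ref{reduced}(b) yields
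\begin{equation}\label{eq:recursion}
\psi(a)\le\psi(a^+)\exp\bigl(\eta\tau_i[U(a^+)-U(a)]+O(\eta m^{-1/5})\bigr)+3\Gamma\epsilon_0 .
\end{equation}

In $2L$ consecutive successor steps, the arc goes once around the ring. By \eqref{eq:U}, the energy $U$ changes exactly twice. It rises by $1$ when register $2$ is filled, and falls by $1$ when register $1$ is emptied. The first change flips a block with coupling $\theta'$, and the second flips a block with coupling $\theta$. Since $\theta'\xi(\theta')>\theta\xi(\theta)$, formula \eqref{eq:tau} shows that the first value of $\tau_i$ is smaller than the second by at least a positive constant. As $Lm^{-1/5}=o(1)$, the exponential factors in \eqref{eq:recursion} have product at most $e^{-c\eta}$ over one revolution. Over any number of consecutive steps, their product is at most $2$.

Now let $a$ be wrong. Since $L$ and $m$ are polynomial in $\ell$, we have $2Lm^5\le2^\ell$. By Proposition \ref{logic}(c), we can iterate \eqref{eq:recursion} for $m^5$ revolutions. This gives
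\[
\psi(a)\le3e^{-c\eta m^5}+12Lm^5\Gamma\epsilon_0=o(2^{-K}).
\]
Summing over the wrong states completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (a), Proposition \ref{high} allows us to replace $\piDA$ by $\piG$ when $N$ exceeds a constant. We then estimate \eqref{eq:event} by independent runs of the heat-bath dynamics. Smaller instances are solved directly.

For hardness in (b), take the Hamiltonian \eqref{eq:phys}, and let $S$ be the union of the blocks of the output registers. These blocks have the same size $m$ and the same value $\xi_i=\xi$. Give the block of $q_{j,\zeta}$ the sign $s_\zeta=+1$ if the first bit of $\zeta$ is $1$, and $s_\zeta=-1$ otherwise. The four signs in a register sum to zero. Hence, on $C_a$,
\[
\sum_{j\text{ output}}\sum_\zeta s_\zeta x_{j,\zeta}=2\xi\sum_{j\text{ output}}\sum_\zeta s_\zeta q_{j,\zeta}+O(Km^{-1/3}).
\]
Every valid state has an occupied output register. If $a$ is valid and not wrong, this expression is positive when the input is accepted and negative when it is rejected. Relabel $\sigma_v$ as $-\sigma_v$ in the blocks of sign $-1$. This preserves normalization and commutes with the DA. By Proposition \ref{correct}, the probability \eqref{eq:event} is now $1-o(1)$ for accepted inputs and $o(1)$ for rejected inputs.

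It remains to prove membership in $\PSPACE$. By the Markov chain tree theorem, $\piDA(\sg)$ is proportional to the principal minor of $I-\PDA$ that omits $\sg$. This minor is a sum of products of $2^N-1$ off-diagonal transition probabilities. The nonzero ones are at least $e^{-4\beta}/N$, and \eqref{eq:DA} lets us approximate each by a dyadic rational, with relative error $2^{-2N-10}$, in polynomial time. After the diagonal is adjusted, this changes \eqref{eq:event} by less than $1/100$. Determinants of integer matrices can be computed in space polylogarithmic in the size of the input \cite{Berkowitz,Borodin}. Recomputing entries when needed, we can therefore evaluate and sum the minors in polynomial space.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use Theorem \ref{main}(b) with $\epsilon=1/100$. Under the distribution proportional to $W$, the event in \eqref{eq:event} has probability at least $0.74$ or at most $0.26$. This probability is a ratio of two sums over $\Omega$ of nonnegative polynomial-time computable terms. By \cite{Stockmeyer}, each sum can be approximated within a factor $1.01$ in randomized polynomial time with an $\mathsf{NP}$ oracle. Hence $\PSPACE\subseteq\BPPNP$, and the reverse inclusion always holds.
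\end{proof}

\section{Concluding remarks}

The authors of \cite{FKNS} also asked about the mixing time at high temperature. Although its equilibrium is easy to sample for $\beta<1$, the DA itself does not mix quickly. For a normalized Hamiltonian, the probability of not flipping a spin is at most $p_*=(1-e^{-4\beta})^N$, and every flip changes the sign of $\prod_v\sigma_v$. From a fixed start, the laws at times $t$ and $t+1$ are thus at total variation distance at least $1-(2t+1)p_*$. At every fixed $\beta>0$, the $1/4$-mixing time is therefore at least $1/(4p_*)-1/2$, which is exponential in $N$.

The additional spins in Section \ref{sec:construction} make the chain periodic, but hardness does not depend on this. Enumerate the vertices and add $\delta2^{-j}$ to the field at the $j$th one, with $\delta>0$ sufficiently small and of polynomial bit length. The ground state becomes unique and has positive holding probability, so the chain is aperiodic. By the tree formula used above, the stationary probabilities change by a factor $1+o(1)$.

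Finally, Theorem \ref{main} is a worst-case statement. The reduction has a very large polynomial degree, and it uses dense blocks and interactions of both signs. It leaves open the critical value $\beta=1$, graphs of bounded degree, ferromagnetic models, and the algorithm with a dynamic offset.

\begin{thebibliography}{99}

\bibitem{Aramon}
M.~Aramon, G.~Rosenberg, E.~Valiante, T.~Miyazawa, H.~Tamura and H.~G.~Katzgraber, Physics-inspired optimization for quadratic unconstrained problems using a Digital Annealer, \emph{Front. Phys.} 7 (2019), 48.

\bibitem{Bennett}
C.~H.~Bennett, The thermodynamics of computation---a review, \emph{Internat. J. Theoret. Phys.} 21 (1982), 905--940.

\bibitem{Berkowitz}
S.~J.~Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} 18 (1984), 147--150.

\bibitem{BBM}
N.~Bhatnagar, A.~Bogdanov and E.~Mossel, The computational complexity of estimating MCMC convergence time, \emph{Proc. APPROX/RANDOM} (2011).

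\bibitem{Borodin}
A.~Borodin, On relating time and space to size and depth, \emph{SIAM J. Comput.} 6 (1977), 733--744.

\bibitem{Feynman}
R.~P.~Feynman, R.~B.~Leighton and M.~Sands, \emph{The Feynman Lectures on Physics}, Vol.~I, Chapter 46, Addison-Wesley, 1963.

\bibitem{FKNS}
B.~H.~Fukushima-Kimura, N.~Kawamoto, E.~Noda and A.~Sakai, Mathematical aspects of the Digital Annealer's simulated annealing algorithm, arXiv:2303.08392 (2023).

\bibitem{FS}
B.~H.~Fukushima-Kimura and A.~Sakai, Ground-state search MCMC methods incorporating parallel trials, arXiv:2612.44543 (2026).

\bibitem{GKK}
A.~Galanis, A.~Kalavasis and A.~V.~Kandiros, On sampling from Ising models with spectral constraints, arXiv:2407.07645 (2024).

\bibitem{LLP}
D.~A.~Levin, M.~J.~Luczak and Y.~Peres, Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability, \emph{Probab. Theory Related Fields} 146 (2010), 223--265.

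\bibitem{LP}
D.~A.~Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., American Mathematical Society, 2017.

\bibitem{Nummelin}
E.~Nummelin, A splitting technique for Harris recurrent Markov chains, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.

\bibitem{PS}
Y.~Peres and P.~Sousi, Mixing times are hitting times of large sets, \emph{J. Theoret. Probab.} 28 (2015), 488--519.

\bibitem{Rosenthal}
J.~S.~Rosenthal, A.~Dote, K.~Dabiri, H.~Tamura, S.~Chen and A.~Sheikholeslami, Jump Markov chains and rejection-free Metropolis algorithms, \emph{Comput. Statist.} 36 (2021), 2789--2811.

\bibitem{Sly}
A.~Sly, Computational transition at the uniqueness threshold, \emph{Proc. 51st IEEE FOCS} (2010), 287--296.

\bibitem{Stockmeyer}
L.~Stockmeyer, On approximation algorithms for \#P, \emph{SIAM J. Comput.} 14 (1985), 849--861.

\end{thebibliography}

\end{document}
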